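\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,cite,microtype}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{standing}[theorem]{Standing Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\noindent\emph{Proof.}}{\hfill$\blacksquare$\par\medskip}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\LCP}{\operatorname{LCP}}

\begin{document}

\title{Proving the Quadratic Programming Reformulation of Monotone Linear-Quadratic Games via Rank-One Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study games with quadratic costs, shared affine constraints, and a merely monotone pseudogradient. Bemporad and Tatarenko showed that the variational equilibria of such a game are given by the minimizers of one convex quadratic program (QP). We give an elementary proof of this theorem in its strong form, which states that the QP attains the value zero whenever it is feasible. The existing proof invokes the Frank--Wolfe theorem and, twice, the existence of Lagrange multipliers. Ours uses only linear algebra. We add a rank-one term to the matrix of the joint optimality conditions, solve the modified conditions by a short induction, and undo the modification by rescaling the solution. The same induction supplies the multipliers of the game.
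\end{abstract}

\section{Introduction}

When several agents optimize their own costs under common constraints, their interaction is described by a generalized Nash equilibrium problem (GNEP). The linear-quadratic case (LQ-GNEP) is of particular interest in control, as a game-theoretic linear model predictive controller has to solve one instance per time step. Bemporad and Tatarenko~\cite{BT26a} showed that the variational equilibria (v-GNEs) of a monotone LQ-GNEP can be obtained from a convex quadratic program (QP), even if the game has no potential. The revised version of their paper~\cite[Lemma~3.1]{BT26b} strengthens the result: feasibility of the QP alone forces its optimal value to be zero. As noted there, a QP of this type was derived for affine variational inequalities in~\cite{ABP06}.

Writing down the QP is easy, since its objective is the complementarity gap of the players' Karush--Kuhn--Tucker (KKT) conditions. The difficulty is one of \emph{existence}. The feasible set may be unbounded and the objective need not be coercive, yet one needs a point at which the gap vanishes. This is the classical statement that a feasible monotone linear complementarity problem (LCP) is solvable~\cite{Cot64}, \cite[Sec.~3.1]{CPS92}. The proof in~\cite{BT26b} takes the classical route: the Frank--Wolfe theorem~\cite{FW56} provides a minimizer, and the multipliers of the QP at that minimizer show that the gap is zero. Pivoting methods offer an algebraic route. For positive definite matrices, an easy induction on the number of sign constraints suffices, as in the analysis of Murty's method~\cite{Mur74}. Under \emph{mere monotonicity}, the subproblems of that induction can be infeasible. Criss-cross arguments~\cite{FT92} deal with this by tracking infeasibility certificates along with solutions.

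The purpose of this note is to show that the easy induction is enough in the merely monotone case too. Given an LCP with matrix $M$ and vector $r$, we replace $M$ by $M+rr^\T$. Every subproblem then becomes solvable. Moreover,
\[
(M+rr^\T)z+r=Mz+(1+r^\T z)\,r,
\]
so the modification only multiplies $r$ by a scalar. Whereas a Tikhonov term must be removed by a limit, this term is removed by a division.

For symmetric $M$, the same device underlies the reduction of least-distance problems to nonnegative least squares in Lawson and Hanson~\cite[Ch.~23]{LH74}, which Bemporad~\cite{Bem16} used to solve strictly convex QPs. The scalar $1+r^\T z$ plays the role of the homogenizing variable in~\cite{AY99,ODo21}. Our contribution is the observation that the device needs neither symmetry nor a least-squares problem, and that it provides exactly what the induction requires. We are not aware of an earlier proof along these lines. We claim no novelty for the theorem itself.

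\subsection{Notation}
Vector inequalities hold entrywise, $\rr_+=[0,\infty)$, and $(u,v)$ is the column vector obtained by stacking $u$ and $v$. For an index set $I$, we write $u_I$ for the corresponding subvector and $H_{II}$ for the corresponding principal submatrix. A square matrix $H$, symmetric or not, is \emph{monotone} if $u^\T Hu\ge0$ for all $u$.

\section{Problem Formulation and Preliminaries}

Let $N$ players choose the blocks of $x=(x_1,\dots,x_N)\in\rr^n$. With the other blocks held fixed, player $i$ solves
\begin{equation}
\min_{x_i}\ J_i(x)\quad\text{s.t.}\quad x\in\XX=\{x\in\rr^n:\ Ax\le b,\ Ex=e\},
\label{eq:game}
\end{equation}
where $J_i$ is quadratic, $A\in\rr^{m\times n}$, $E\in\rr^{q\times n}$, and $m,q\ge0$. The pseudogradient $\phi=(\nabla_{x_1}J_1,\dots,\nabla_{x_N}J_N)$ is affine. We write $\phi(x)=Fx+f$ and $F_s=\frac12(F+F^\T)$.

\begin{standing}\label{as:mon}
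The matrix $F$ is monotone, i.e., $F_s\succeq0$.
\end{standing}
We impose no rank conditions, and $\XX$ may be unbounded or empty.

\begin{definition}
A point $x\in\XX$ is a \emph{v-GNE} of~\eqref{eq:game} if
\begin{equation}
\phi(x)^\T(y-x)\ge0\qquad\text{for all }y\in\XX.
\label{eq:VI}
\end{equation}
\end{definition}

\subsection{Complementarity Problems over Sign Cones}

We call $K=K_1\times\dots\times K_p\subseteq\rr^p$ a \emph{sign cone} if each factor is $\{0\}$, $\rr_+$, or $\rr$. Its dual $K^*$ is obtained by exchanging $\{0\}$ with $\rr$ and keeping $\rr_+$. Thus $z_jw_j\ge0$ whenever $z_j\in K_j$ and $w_j\in K_j^*$. Given $H\in\rr^{p\times p}$ and $h\in\rr^p$, the problem $\LCP(K,H,h)$ asks for a vector $z$ with
\[
z\in K,\qquad w=Hz+h\in K^*,\qquad z^\T w=0.
\]
The next lemma is the only existence result we need. Its proof is the induction familiar from the positive definite case, carried out under a weaker hypothesis.

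\begin{lemma}\label{lem:ind}
Let $H$ be monotone and assume that, for all $u\in\rr^p$,
\begin{equation}
u^\T Hu=0\quad\Longrightarrow\quad h^\T u=0.
\label{eq:hyp}
\end{equation}
Then $\LCP(K,H,h)$ has a solution for every sign cone $K$.
\end{lemma}

\begin{proof}
We use induction on the number of factors of $K$ equal to $\rr_+$. If there are none, let $I=\{j:K_j=\rr\}$. The problem is then the linear system $H_{II}z_I=-h_I$, with $z$ vanishing outside $I$. If $u_I^\T H_{II}=0$, then~\eqref{eq:hyp}, applied to $u_I$ padded with zeros, gives $u_I^\T h_I=0$. Hence $h_I$ is in the range of $H_{II}$, and the system is solvable.

Now let $K_j=\rr_+$. By induction, there are a solution $z$ of the problem with $K_j$ replaced by $\{0\}$ and a solution $z'$ of the problem with $K_j$ replaced by $\rr$. Put $w=Hz+h$ and $w'=Hz'+h$, so that $z_j=0$ and $w'_j=0$. If $w_j\ge0$, then $z$ solves $\LCP(K,H,h)$. If $z'_j\ge0$, then $z'$ does. One of these cases occurs, since otherwise monotonicity would give
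\[
0\le(z-z')^\T(w-w')=-z^\T w'-(z')^\T w\le-z'_jw_j<0.
\]
Here the second inequality holds because $z_j=0$ and the two subproblems have the same factors at all indices other than $j$.
\end{proof}

\section{Quadratic Programming Reformulation}

With multipliers $\lambda\in\rr^m$ and $\nu\in\rr^q$ shared by the players, the KKT conditions of~\eqref{eq:game} read
\begin{subequations}\label{eq:KKT}
\begin{gather}
Fx+f+A^\T\lambda+E^\T\nu=0,\qquad Ax\le b,\qquad Ex=e,\qquad\lambda\ge0,\label{eq:feas}\\
\lambda^\T(b-Ax)=0.\label{eq:comp}
\end{gather}
\end{subequations}
We can now state and prove the reformulation. The equivalence of~\eqref{eq:VI} and~\eqref{eq:KKT} is not assumed, and is established as part of the proof.

\begin{theorem}[Bemporad and Tatarenko~\cite{BT26a,BT26b}]\label{thm:main}
Under Standing Assumption~\ref{as:mon}, the convex QP
\begin{equation}
\min_{x,\lambda,\nu}\ x^\T F_sx+f^\T x+b^\T\lambda+e^\T\nu\qquad\text{s.t. \eqref{eq:feas}}
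\label{eq:QP}
\end{equation}
is feasible exactly when the game~\eqref{eq:game} has a v-GNE. When it is feasible, its minimum exists and equals zero, its minimizers are precisely the solutions of~\eqref{eq:KKT}, and their $x$-components are precisely the v-GNEs.
\end{theorem}

\begin{proof}
Write $z=(x,\lambda,\nu)$ and
\[
M=\begin{bmatrix}F&A^\T&E^\T\\-A&0&0\\-E&0&0\end{bmatrix},\qquad
r=\begin{bmatrix}f\\b\\e\end{bmatrix},\qquad
K=\rr^n\times\rr^m_+\times\rr^q.
\]
Since $z^\T Mz=x^\T F_sx$, the matrix $M$ is monotone and~\eqref{eq:QP} is the problem
\[
\min_z\ z^\T(Mz+r)\qquad\text{s.t.}\quad z\in K,\quad Mz+r\in K^*.
\]
At a feasible point, $Mz+r=(0,b-Ax,0)$, so the objective equals $\lambda^\T(b-Ax)\ge0$. Therefore the feasible points of value zero, the solutions of~\eqref{eq:KKT}, and the solutions of $\LCP(K,M,r)$ are the same. The theorem follows from the two claims below.

\medskip\noindent
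\emph{Claim 1. If~\eqref{eq:QP} has a feasible point $\bar z$, then $\LCP(K,M,r)$ has a solution.}

We have $u^\T(M+rr^\T)u\ge(r^\T u)^2$ for all $u$, so Lemma~\ref{lem:ind} applies to $H=M+rr^\T$ and $h=r$. Let $z$ be the resulting solution and put $\tau=1+r^\T z$. Then
\[
z\in K,\qquad w=Mz+\tau r\in K^*,\qquad 0=z^\T w=z^\T Mz+\tau(\tau-1).
\]
If $\tau>0$, then $z/\tau$ solves $\LCP(K,M,r)$. Suppose that $\tau\le0$. Both terms of the last sum are then nonnegative, so $\tau=0$ and $z^\T Mz=0$. The first equality means $r^\T z=-1$. As $M+M^\T\succeq0$, the second gives $(M+M^\T)z=0$, that is, $M^\T z=-w$. We reach the contradiction
\[
0\le z^\T(M\bar z+r)=-w^\T\bar z-1\le-1.
\]

\medskip\noindent
\emph{Claim 2. A point $x$ is a v-GNE if and only if~\eqref{eq:KKT} holds for some $(\lambda,\nu)$.}

If~\eqref{eq:KKT} holds, then $x\in\XX$ and $\phi(x)^\T(y-x)=\lambda^\T(b-Ay)\ge0$ for all $y\in\XX$.

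Conversely, let $x$ be a v-GNE. Put $B=\left[\begin{smallmatrix}A\\E\end{smallmatrix}\right]$, and let $C$ be the sign cone of all $(\lambda,\nu)$ such that $\lambda\ge0$ and $\lambda_j=0$ for each inequality $j$ that is inactive at $x$. Lemma~\ref{lem:ind} applies to $\LCP(C,BB^\T,B\phi(x))$, because $u^\T BB^\T u=\|B^\T u\|^2$ is nonnegative and vanishes only if $B^\T u=0$. Let $v=(\lambda,\nu)$ be a solution and put $d=\phi(x)+B^\T v$, so that $Bd\in C^*$ and $v^\T Bd=0$. The inclusion says that $Ed=0$ and $(Ad)_j\ge0$ for each active $j$. Hence $x-td\in\XX$ for some $t>0$, and~\eqref{eq:VI} gives $\phi(x)^\T d\le0$. Consequently,
\[
\|d\|^2=\phi(x)^\T d+v^\T Bd\le0.
\]
Thus $d=0$, which together with $x\in\XX$ and $v\in C$ is~\eqref{eq:KKT}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains the statement in~\cite{BT26a}. That statement asserts that an infeasible QP rules out a v-GNE, and that a feasible QP has a minimizer, of nonnegative value, which yields a v-GNE if and only if that value is zero. Claim~2 does not use Standing Assumption~\ref{as:mon}, so the first assertion holds for every $F$, as it does in~\cite{BT26a}.
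\end{remark}

\begin{remark}
The induction fails without the rank-one term. Consider one player who minimizes $x\in\rr$ subject to $-x\le1$, so that $M=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ and $r=(1,1)$. The subproblem with $\lambda=0$ contains the equation $1=0$. With $M+rr^\T=\left[\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right]$, the two subproblems have the solutions $(-1,0)$ and $(-1,1)$. The second has $\tau=1$ and is the KKT pair of the game.
\end{remark}

\subsection{Comparison with Existing Proofs}

The proof in~\cite{BT26b} is short because it quotes three existence results: multipliers for the game, a minimizer of~\eqref{eq:QP}, and a second set of multipliers for~\eqref{eq:QP} itself. The first and third amount to Farkas' lemma. The second is the Frank--Wolfe theorem, which needs a separate analytic~\cite{BO72} or algebraic~\cite{Plu26} argument. The proof of the weaker statement in~\cite{BT26a} already needs the first two.

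Here the two paragraphs proving Lemma~\ref{lem:ind} take the place of both theorems, and the optimality conditions of~\eqref{eq:QP} never appear. We use only two facts without proof. One is that the range of a matrix is the orthogonal complement of its left null space. The other is that $z^\T Sz=0$ implies $Sz=0$ for symmetric $S\succeq0$. No limit or compactness argument occurs, so the proof is valid over any ordered field.

A reader who accepts the KKT characterization of v-GNEs, as~\cite{BT26a,BT26b} do, needs only Lemma~\ref{lem:ind} and Claim~1. Claim~2 is the known least-squares proof of Farkas' lemma (see, e.g.,~\cite{Dax97}), with Lemma~\ref{lem:ind} supplying the least-squares solution.

The criss-cross approach~\cite{FT92} is also algebraic, and it covers a larger class of matrices. It has to compare solutions and infeasibility certificates in their various combinations. After regularization there are no infeasible subproblems, so a single comparison remains, and no bases, tableaux, or pivot rules are needed. Infeasibility enters once, in the case $\tau=0$ of Claim~1, where $z$ is the standard certificate described in~\cite[Sec.~4.2]{ODo21}.

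\section{Conclusions}

We gave a self-contained proof that the v-GNEs of a merely monotone LQ-GNEP are the $x$-components of the minimizers of a convex QP, whose value is zero whenever it is feasible. A rank-one regularization, undone exactly by a rescaling, lets the induction for positive definite problems handle the merely monotone case. The resulting lemma yields both the equilibrium and its multipliers.

\end{document}
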